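# Random Utility Models of Fixed Rank Have Polynomial-Size Approximate Sales Based Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the general attraction model of Gallego, Ratliff and Shebalov, the demand for an offered product is its attraction value times a factor that depends only on the offer set. Their sales based linear program (SBLP) relies on a formula for this factor. We ask what survives when the formula is dropped and the attraction values become vectors. A choice model has rank at most $r$ if the demand for an offered product is the inner product of an $r$-dimensional attraction vector with an arbitrary function of the offer set.

We show that every random utility model of rank $r$ on $n$ products has an approximate SBLP of size $C(r,\varepsilon)\,n^{r^2+r+1}$. All its solutions can be implemented, and it reproduces every feasible sales plan except for a fraction $\varepsilon$ of the sales. For fixed $r$ and $\varepsilon$, a possibly larger program with the same guarantee can be built in polynomial time from the attraction vectors and an oracle for the choice probabilities. This gives approximation schemes for the deterministic network problem and the assortment problem when the rank and the ratio between fares are bounded. Exact formulations can require superpolynomial size at rank one. Approximate ones can require exponential size at rank one if random utility is weakened to regularity.

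## 1 Introduction

When a product is closed for sale, some of its demand is lost and the rest is recaptured by products that remain open. Revenue managers account for this through the choice based linear program (CBLP) of Gallego et al. [18]; see also Liu and van Ryzin [22]. The CBLP has one variable for every offer set. Gallego, Ratliff and Shebalov [19] showed that under their general attraction model (GAM) it can be replaced by a sales based linear program (SBLP) of linear size. Exact compact programs were later found for the Markov chain model of Blanchet et al. [6] by Feldman and Topaloglu [13], and for a mixture of logit and independent demand by Cao et al. [8].

The axiom from which the GAM is derived in [19] has two parts. The first says that closing products multiplies the demands for all remaining products by a common factor. The second prescribes that factor. The first part describes a pattern of recapture and has an evident relaxation: demand may be redistributed along a few directions, such as morning and evening departures, instead of one. We call the number of directions the *rank*. Our question is whether low rank, with no formula at all, is enough for a compact SBLP.

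Earlier approximation schemes rely on a parametric description. Examples are those of Désir et al. [10] for a fixed number of logit segments and of Bai et al. [3] for logit choice with rank cutoffs. For unrestricted random utility models, Aouad et al. [2] showed that the assortment problem is NP-hard to approximate within $n^{1-\delta}$ for any $\delta>0$. When fares lie within a ratio $K$, Berbeglia and Joret [5] showed that offering the highest fares earns a fraction $1/(1+\ln K)$ of the optimum under any regular model. We know of no published work that obtains a compact formulation from the rank alone.

Our main result is that random utility and fixed rank together give an approximate SBLP of polynomial size. The program does not depend on fares or capacities. A model in this class can have exponentially many free parameters, so there is no formula to linearize. We prove instead that the offer sets fall into polynomially many groups, within each of which demand is nearly a function of a bounded number of additive statistics. We also show that neither the approximation nor the random utility assumption can be removed. The constants are very large, and we do not improve on the schemes above within their own families, where arbitrary fares are allowed.

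The proofs borrow several tools:

- the flow representation of random utility, from Falmagne [11] and Fiorini [15];
- well conditioned bases, as in Dasgupta et al. [9];
- low-dimensional approximation of tensors of bounded norm, from Frieze and Kannan [17] and Fernandez de la Vega et al. [14];
- the formulation of a union of polytopes, from Balas [4].

What connects them is a martingale estimate whose constants depend on the rank and not on the number of products.

We introduce the model in §2 and recall the CBLP in §3. The formulation and its limitations are in §4, the assortment problem is in §5, and §6 concludes. The proofs of the theorems are in the Appendix.

## 2 Vector Attraction Model

Let $N=\{1,\dots,n\}$. We write $\pi_j(S)$ for the probability that $j$ is bought when $S\subset N$ is offered, with $\pi_j(S)=0$ for $j\notin S$. The probability of a sale is $f(S)=\sum_j\pi_j(S)$. For numbers or vectors $w_j$ we write $w(S)=\sum_{j\in S}w_j$.

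In a *random utility model* (RUM), the customer draws a random ranking of the products and the no-purchase alternative, and takes the best available alternative. A model is *regular* if $f$ is nondecreasing and each $\pi_j$ is nonincreasing on the sets containing $j$. Every RUM is regular.

A choice model has *rank at most $r$* if there are *attraction vectors* $v_j\in\mathbb R^r$ and vectors $g(S)\in\mathbb R^r$ such that

$$\pi_j(S)=v_j\cdot g(S),\qquad j\in S\subset N. \tag{1}$$

The function $g$ is arbitrary, and entries of either sign are allowed. We call a RUM satisfying (1) a *vector attraction model* (VAM) of rank $r$. A product with $v_j=0$ is almost surely ranked below the no-purchase alternative, so we delete such products.

VAMs can be described by a search. A customer has tried the products in a set $A$, initially empty, and found them closed. She next tries $j\notin A$ with probability

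$$v_j\cdot h(A), \tag{2}$$

and leaves with the remaining probability. She buys the first open product she tries. The vector $h(A)$ is unrestricted, except that the numbers (2) for $j\notin A$ must be nonnegative and sum to at most one.

**Theorem 1.** *A choice model is a VAM with attraction vectors $v_j$ if and only if it is generated by a search of the form (2).*

### 2.1 Examples

**Example 1 (GAM).** The GAM has rank one, with $g(S)=1/(\tilde v_0+\tilde v(S))$ in the notation of [19]. When choice probabilities are positive, rank one is exactly the common-factor part of Axiom 1′ in [19].

**Example 2 (other parametric models).** A mixture of $r$ GAM segments facing one offer set has rank at most $r$, even if the consideration sets overlap. The same holds for nested and cross-nested logit models with $r$ nests. A Markov chain model whose transition matrix among products has rank $k$ has rank at most $k+1$. The model of [3] has rank one.

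**Example 3 (arbitrary leaving rules).** Let three products be tried in uniformly random order, and let the customer leave early only when $A=\{1,2\}$. Take $v_j=1$. Then $1/g$ equals $1$ on $\{2\}$, $3/2$ on $\{3\}$, and $2$ on every pair. Adding product 1 raises $1/g$ by $1$ in one case and by $1/2$ in the other, so this is not a GAM. With $n$ products, a separate leaving probability can be chosen for each $A\ne N$. At higher rank, where the customer looks next can also depend on $A$.

## 3 The Choice Based Linear Program

The *sales polytope* of a choice model is

$$P=\operatorname{conv}\{\pi(S):S\subset N\}.$$

It consists of the sales per customer obtainable by dividing time among offer sets. Suppose market segment $l$ has size $D_l$, fares $p_l\ge0$, resource consumption matrix $A_l\ge 0$ and sales polytope $P_l$. With capacities $c\ge0$, the CBLP is

$$\bar V=\max\Big\{\sum_lD_l\,p_l\cdot x_l:\ \sum_lD_lA_lx_l\le c,\quad x_l\in P_l\text{ for all }l\Big\}. \tag{3}$$

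Segments that must see the same offer set are merged into one. The merged rank is at most the sum of their ranks.

Consider a system of linear constraints in $x$ and auxiliary variables, and let $Q$ be its projection onto $x$. Its *size* is the number of variables and constraints. We call the system *$\varepsilon$-accurate* if $Q\subset P$ and every $x\in P$ has an $x'\in Q$ with

$$x'\le x,\qquad \sum_jx'_j\ge(1-\varepsilon)\sum_jx_j. \tag{4}$$

The SBLP of [19] has this property with $\varepsilon=0$.

## 4 The Sales Based Linear Program for the VAM

Our formulation groups offer sets into *blocks*. Every offer set in block $b$ sells each of its products $j$ at rate at least $\gamma_{bj}$. Let $\alpha_b\ge0$ be the time spent in block $b$, and let $z_{bj}$ be the part of that time during which $j$ is open. The constraints are

$$
\begin{array}{lll}
\textit{sales:} & 0\le x_j\le\sum_b\gamma_{bj}z_{bj} & j\in N\\
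\textit{time:} & \sum_b\alpha_b\le1 & \\
\textit{scale:} & 0\le z_{bj}\le\alpha_b & j\in N,\ \text{all } b\\
\textit{balance:} & U_bz_b\le\alpha_bd_b & \text{all } b.
\end{array}\tag{5}
$$

The balance constraints keep some products open, keep others closed, and hold a bounded number of additive statistics nearly constant.

**Theorem 2.** *Let $0<\varepsilon<1$. Every VAM of rank $r$ has an $\varepsilon$-accurate formulation (5) of size at most $C(r,\varepsilon)\,n^{r^2+r+1}$. For fixed $r$, $\log C(r,\varepsilon)$ is bounded by a polynomial in $1/\varepsilon$. If $r=1$, the formulation also satisfies $(1-\varepsilon)P\subset Q$.*

To see why, run the search in continuous time. The indicator that a product has been tried is the sum of a drift and a martingale. By (2), the drifts of all untried products are driven by $r$ common processes. The martingales are orthogonal, so the customer's behavior can be strongly correlated with only a few linear combinations of them. These combinations supply the statistics in (5).

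Theorem 2 uses the search rule $h$, whose values may depend on exponentially many choice probabilities. The next result does not need access to $h$. Its input consists of rational attraction vectors and an oracle returning the rational vector $\pi(S)$. Polynomial time refers to $n$ and the encoding length of these numbers.

**Theorem 3.** *Fix $r$ and $0<\varepsilon<1$. For every VAM of rank $r$, an $\varepsilon$-accurate formulation (5) can be constructed in deterministic polynomial time. Any rational solution can be converted in polynomial time into a mixture of offer sets with exactly the sales $x$. If $r=1$, the formulation also satisfies $(1-\varepsilon)P\subset Q$.*

In Theorem 3, the exponent of $n$ in both size and running time depends on $\varepsilon$ as well as $r$.

**Corollary 1.** *Let $R$ be the value of (3) after each $P_l$ is replaced by an $\varepsilon$-accurate formulation. If the fares within each segment are positive and within a ratio $K$, then $(1-K\varepsilon)\bar V\le R\le\bar V$ for all capacities. If every segment is a VAM of rank one, the formulations above give $(1-\varepsilon)\bar V\le R\le \bar V$ for all nonnegative fares.*

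Indeed, applying (4) to an optimal solution uses no additional capacity and loses at most a fraction $\varepsilon$ of each segment's sales. At rank one we simply multiply the solution by $1-\varepsilon$.

### 4.1 Limitations

**Theorem 4.** *Each of the following holds for infinitely many $n$.*

*(a) There is a VAM of rank one for which every $\varepsilon$-accurate formulation with $0\le\varepsilon\le n^{-5}/2$ has size $2^{\Omega(\sqrt n)}$.*

*(b) There is a regular model of rank one for which every $0.1$-accurate formulation has size $2^{\Omega(n)}$.*

Both bounds are unconditional and apply to all linear formulations. Part (a) rules out exact formulations of polynomial size. It also shows that $C(1,\varepsilon)$ must be exponential in a power of $1/\varepsilon$. Part (b) shows that regularity cannot replace random utility.

## 5 The Assortment Problem

With unlimited capacity, (3) reduces to maximizing $p\cdot\pi(S)$ in each segment.

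**Theorem 5.**

*(a) Fix $r$, $K$ and $\varepsilon>0$. For a VAM of rank $r$, given as in Theorem 3, and fares in $[1,K]$, an assortment earning at least $1-\varepsilon$ times the optimum can be found in polynomial time.*

*(b) Assume the Small Set Expansion Hypothesis. With unrestricted fares, it is NP-hard to achieve any fixed ratio above $2/3$ for VAMs of rank two.*

*(c) For RUMs of unrestricted rank, there is no polynomial-time approximation scheme unless P = NP, even with fares in $\{1,2\}$.*

Part (c) is a variant of a standard vertex cover reduction; compare Feldman et al. [12]. Under the stated complexity assumptions, (b) and (c) show that neither restriction in (a) can be dropped.

## 6 Conclusions and Future Research

Among random utility models, a bounded number of recapture directions is enough for an approximate SBLP of polynomial size. Exactness requires more, such as the formula behind the GAM. We do not know the best dependence on $r$, or whether the exponent in Theorem 3 can be made independent of $\varepsilon$. We have also taken the attraction vectors as given. Recovering them from sales data is left for future work.

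## A Appendix

### A.1 Proof of Theorem 1

Given a search, run it with every product closed. Rank the products in the order tried, followed by the no-purchase alternative and then the rest. This is a RUM with the same choices. If $a(A)$ is the probability of reaching $A$, then (1) holds with $g(S)=\sum_{A\subset N\setminus S}a(A)h(A)$.

Conversely, take a VAM. For $A\subset N\setminus\{j\}$, let $q(A,j)$ be the probability that the alternatives ranked above $j$ are exactly the products in $A$. Then $\pi_j(S)=\sum_{A\subset N\setminus S}q(A,j)$ for $j\in S$. Möbius inversion gives

$$q(A,j)=v_j\cdot\hat g(A),\qquad \hat g(A)=\sum_{B\subset A}(-1)^{|A\setminus B|}g(N\setminus B).$$

Let $a(A)$ be the probability that the top $|A|$ alternatives form $A$. Then $a(\emptyset)=1$ and $\sum_{j\notin A}q(A,j)\le a(A)$. For $A\ne\emptyset$ we also have $a(A)=\sum_{j\in A}q(A\setminus\{j\},j)$.

Set $h(A)=\hat g(A)/a(A)$, or $h(A)=0$ if $a(A)=0$ or $A=N$. By induction on $|A|$, the search reaches $A$ with probability $a(A)$, and it reaches $A$ and then tries $j$ with probability $q(A,j)$. It therefore generates $\pi$. ∎

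### A.2 The Search in Continuous Time

Let $\kappa=1/(6r)$. A *frame* is a set $N'\subset N$ with nonzero attraction vectors $a_j\in\mathbb R^k$, $k\le r$, for the model restricted to $N'$, such that the *weights* $w_j=\|a_j\|_1$ are at most one. A set $S\subset N'$ is *$\kappa$-spanning* if

$$\sum_{j\in S}|a_j\cdot\theta|\ge\kappa\|\theta\|_\infty\qquad\text{for all }\theta\in\mathbb R^k.$$

It *fits* the frame if it is $\kappa$-spanning and $w(S)\le1/2$.

**Lemma 1.** *From the $v_j$ one can list at most $rn^r(4nr^2+1)^{r^2}$ frames such that every nonempty $S$ fits one of them.*

*Proof.* Choose $k\le r$ linearly independent attraction vectors. For each $v_j$ in their span, let $\beta_j$ be its coordinate vector. Choose an invertible $k\times k$ matrix $\Theta$ whose entries are multiples of $1/(2nk^2)$ in $[-1,1]$. Put $a_j=\Theta^{\mathsf T}\beta_j/(3r)$, and keep the products with $\|a_j\|_1\le1$. These choices form the list.

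Given $S$, choose from its vectors a basis of maximum volume for their span. Cramer's rule gives $\|\beta_j\|_\infty\le1$ for $j\in S$. Hence the norm $\|\theta\|_S=\sum_{j\in S}|\beta_j\cdot\theta|$ lies between $\|\theta\|_1$ and $n\|\theta\|_1$.

By Auerbach's lemma, some matrix $\Theta_0$ has columns of $S$-norm one and satisfies $\|\Theta_0\theta\|_S\ge\|\theta\|_\infty$ for all $\theta$. Its entries lie in $[-1,1]$. Rounding them to the grid changes each column by at most $1/(2k)$ in $S$-norm. The rounded matrix $\Theta$ satisfies $\|\Theta\theta\|_S\ge\|\theta\|_\infty/2$, and its column norms sum to at most $k+1/2\le3r/2$. Dividing by $3r$ shows that $S$ fits. ∎

Fix a frame and apply Theorem 1 to it. We run the search with all products closed, in continuous time. On reaching $A$, the customer leaves immediately with the prescribed probability. Otherwise she tries each $j\notin A$ at rate $a_j\cdot h(A)/\|h(A)\|_\infty$. This does not change the law of the sequence of tries.

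Let $A_t$ be the set tried by time $t$, and let $\tau$ be the leaving time. Put $\theta_t=h(A_t)/\|h(A_t)\|_\infty$ for $t<\tau$, and $\theta_t=0$ afterwards. Let $t_S$ be the first time a product of $S$ is tried, with $t_S=\infty$ if none is. An untried product $j$ has rate $a_j\cdot\theta_t\in[0,w_j]$, so

$$\pi_j(S)=a_j\cdot G(S)\quad(j\in S),\qquad G(S)=\mathbb E\int_0^{t_S}\theta_t\,dt. \tag{6}$$

If $S$ is $\kappa$-spanning, its total rate is at least $\kappa$ until time $\tau\wedge t_S$. Consequently

$$\mathbb E[\tau\wedge t_S]\le f(S)/\kappa. \tag{7}$$

Moreover, given the history at any stopping time, the remainder of $\tau\wedge t_S$ is stochastically at most an exponential variable of rate $\kappa$. We call this the *tail bound*. Both facts hold with any positive constant in place of $\kappa$.

Let $\xi_j(t)=\mathbf 1[j\in A_t]$ and define

$$M_j(t)=\xi_j(t)-\int_0^t(1-\xi_j(s))\,a_j\cdot\theta_s\,ds,\qquad X_j(t)=M_j(t)+\int_0^ta_j\cdot\theta_s\,ds.$$

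The $M_j$ are martingales with no common jumps, so they are orthogonal, and $d\langle M_j\rangle\le w_j\,dt$. The process $X_j$ is zero until $j$ is tried. It then jumps to one and afterwards moves at speed at most $w_j$.

Choose rationals $s_j>0$ with $w_j\le s_j^2\le3w_j$. In $\mathbb R^k\times\mathbb R^{N'}$, with $e_j$ the $j$th unit vector, put

$$Y(t)=\Big(\int_0^t\theta_s\,ds,\ \big(M_j(t)/s_j\big)_{j\in N'}\Big),\qquad y_j=(a_j,s_je_j).$$

Then $X_j=y_j\cdot Y$. Norms without subscripts are Euclidean, including those of tensors. If $w(B)\le1$, then

$$\|y(B)\|^2\le w(B)^2+3w(B)\le4w(B). \tag{8}$$

Define the iterated integrals $I^0=1$ and $I^l(t)=\int_{(0,t]}I^{l-1}(s-)\otimes dY(s)$.

**Lemma 2.** *Let $\rho$ be a stopping time bounded by a constant $L$. Put $\mu=\mathbb E\rho$, $\lambda=32r$, and $\|H\|_*^2=\mathbb E\int_0^\rho e^{-2\lambda t}H_t^2\,dt$. For adapted càdlàg processes $H^\nu$ that are bounded on $[0,L]$, one for each coordinate $\nu$ of $Y$,*

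$$\Big\|\sum_\nu\int H^\nu_{s-}\,dY_\nu(s)\Big\|_*\le\frac14\Big(\sum_\nu\|H^\nu\|_*^2\Big)^{1/2}. \tag{9}$$

*The $\mathbb R^k$-valued tensors $\Psi_l=\mathbb E\int_0^\rho\theta_t\otimes I^l(t)\,dt$ satisfy*

$$\|\Psi_l\|\le\sqrt r\,e^{\lambda L}4^{-l}\mu. \tag{10}$$

*Proof.* For one of the first $k$ coordinates, let $J_t=\int_0^tH^\nu_s\theta_{s,\nu}\,ds$. Then

$$e^{-\lambda t}|J_t|\le\int_0^te^{-\lambda(t-s)}e^{-\lambda s}|H^\nu_s|\,ds.$$

Young's convolution inequality, applied on $[0,\rho]$ to each path, gives $\|J\|_*\le\|H^\nu\|_*/\lambda$.

Next let $J$ be the sum of the integrals over the martingale coordinates. Orthogonality and the Itô isometry give

$$\mathbb E\big[\mathbf 1[t<\rho]J_t^2\big]\le\mathbb E J_{t\wedge\rho}^2\le\sum_j\mathbb E\int_0^{t\wedge\rho}(H^j_s)^2\,ds.$$

Multiplying by $e^{-2\lambda t}$ and integrating yields $\|J\|_*^2\le\sum_j\|H^j\|_*^2/(2\lambda)$. Since $\sqrt r/\lambda+1/\sqrt{2\lambda}\le1/4$, inequality (9) follows.

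For a tensor $c$ of order $l$, let $c^\nu$ be its slice with last index $\nu$. Then

$$\langle c,I^l\rangle=\sum_\nu\int\langle c^\nu,I^{l-1}(s-)\rangle\,dY_\nu(s),\qquad \sum_\nu\|c^\nu\|^2=\|c\|^2.$$

Starting from $\|1\|_*\le\sqrt\mu$, induction gives $\|\langle c,I^l\rangle\|_*\le4^{-l}\sqrt\mu\,\|c\|$. By Cauchy–Schwarz,

$$\mathbb E\int_0^\rho|H_t|\,dt\le e^{\lambda L}\sqrt\mu\,\|H\|_*. \tag{11}$$

Each of the $k$ components of $\Psi_l$ therefore has norm at most $e^{\lambda L}4^{-l}\mu$. ∎

### A.3 Construction of the Blocks

A *chart* in a frame consists of disjoint sets $T,J\subset N'$, a tolerance $\Delta>0$, a function $\widehat G$ on subsets of $J$ with values in $\mathbb R^k$, and vectors $u_j\in\mathbb R^m$ for $j\in J$. Here $m\ge4$ and the first coordinate of $u_j$ is $w_j$. For all $B,B'\subset J$ of weight at most one, we require:

- **(C1)** $\pi_j(T\cup B)\ge a_j\cdot\widehat G(B)$ for $j\in T\cup B$;
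- **(C2)** $\|u(B)\|_\infty\le2\sqrt{w(B)}$;
- **(C3)** if $\|u(B)-u(B')\|_\infty\le1/m$, then $\|\widehat G(B)-\widehat G(B')\|_\infty\le\Delta$.

The chart *covers* $S$ if $S$ fits the frame, $S\subset T\cup J$, and

$$\|\widehat G(S\setminus T)-G(S)\|_\infty+2\Delta\le\varepsilon f(S). \tag{12}$$

**Lemma 3.** *Let $F(y)=\sum_{l=0}^d\Phi_l(y,\dots,y)$ be an $\mathbb R^k$-valued polynomial with $d\ge1$ and $\sum_{l\ge1}\|\Phi_l\|^2\le\Lambda^2\Delta^2$, where $\Lambda>0$. Suppose $\|F(y(B))-\widehat G(B)\|_\infty\le\Delta/4$ whenever $B\subset J$ and $w(B)\le1$. Then there are vectors $u_j$ satisfying (C2) and (C3) with*

$$m=4+\lceil(12\Lambda d2^d)^2\rceil.$$

*For fixed $d$ and $\Lambda$, they can be computed from rational data in polynomial time.*

*Proof.* Symmetrize the tensors, which does not increase their norms. The positive semidefinite quadratic form $q(x)=\sum_{l\ge1}\|\Phi_l(x,\cdot,\dots,\cdot)\|^2$ has trace at most $\Lambda^2\Delta^2$. For $\|y\|,\|y'\|\le2$, changing one argument at a time gives

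$$\|F(y)-F(y')\|_\infty\le d2^d\sqrt{q(y-y')}.$$

Let $\zeta=1/(12d2^d)$. Greedily choose a maximal orthogonal family of vectors $o_i$, with norms in $[1/2,1]$, such that $q(o_i)>\zeta^2\Delta^2\|o_i\|^2$. By the trace bound, the family has at most $\Lambda^2/\zeta^2$ members. Each step is rational linear algebra.

Let $u_j$ consist of $w_j$ and the numbers $o_i\cdot y_j$, padded with zeros. Then (C2) follows from (8).

For (C3), put $x=y(B)-y(B')$, so that $\|x\|\le4$. The projection of $x$ onto the span of the $o_i$ has norm at most $2(\Lambda/\zeta)/m\le2\zeta/\Lambda$. On the orthogonal complement, maximality gives $\sqrt q\le\zeta\Delta\|\cdot\|$. Hence $\sqrt{q(x)}\le2\zeta\Delta+4\zeta\Delta$. The two values of $F$ differ by at most $\Delta/2$, and those of $\widehat G$ by at most $\Delta$. ∎

**Lemma 4.** *Suppose a family of charts with a common $m$ covers every $S$ with $f(S)>0$. Then there is an $\varepsilon$-accurate formulation (5) of size $2^{m^{O(1)}}n$ per chart. If $r=1$, it satisfies $(1-\varepsilon)P\subset Q$. For fixed $m$, given rational charts and an oracle for each $\widehat G$ and for $\pi$, constructing it and converting its solutions into offer sets take polynomial time.*

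*Proof.* Fix a chart and let $\eta=1/(64m^4)$. Call $j\in J$ *large* if $w_j>\eta$, and *small* otherwise. Partition $[-2,2]^m$ into cubes of side $\eta/(4m)$. The *type* of a large product is the cube containing $u_j$.

A block $b$ specifies a nonnegative integer count for each type, with total at most $1/\eta$. It also specifies a closed cube $C$ from the grid of side $1/(4m)$ on $[-2,2]^m$. There are $2^{m^{O(1)}}$ blocks. Let $Z_b$ be the set of $z\in[0,1]^N$ such that:

- $z_j=1$ on $T$, and $z_j=0$ outside $T\cup J$;
- the sum of $z_j$ over the large products of each type equals its count;
- $\sum_{j\text{ small}}z_ju_j\in C$.

These conditions are the system $U_bz\le d_b$ in (5).

Call $B\subset J$ *compatible* with $b$ if it has the prescribed counts and the sum of $u_j$ over its small products is within $1/(4m)$ of $C$ in the maximum norm. For two compatible sets, the sums over large products differ by at most $1/(4m)$, and the sums over small products by at most $3/(4m)$. Their statistics therefore differ by at most $1/m$.

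Every $z\in Z_b$ is a mixture of indicators of sets $T\cup B$ with $B$ compatible. Indeed, the constraints on each type define an integral polytope. The small part of $z$ is a mixture of vertices of

$$\Big\{z'\in[0,1]^{\text{small}}:\ \sum z'_ju_j=\sum z_ju_j\Big\}.$$

Each vertex has at most $m$ fractional coordinates. Rounding these at random preserves their means and, by (C2), moves the sum by at most $2m\sqrt\eta=1/(4m)$.

For each nonempty $Z_b$, choose a compatible set $B_b$. Keep the block if $w(B_b)\le3/4$. All sets compatible with a kept block have weight at most one. Define

$$\gamma_{bj}=\big(a_j\cdot\widehat G(B_b)-\Delta w_j\big)^+\quad(j\in T\cup J),$$

and $\gamma_{bj}=0$ otherwise. By (C1) and (C3), $\pi_j(T\cup B)\ge\gamma_{bj}$ whenever $B$ is compatible and $j\in T\cup B$. Thus every $x\in Q$ is dominated by a point of $P$.

To deduce $Q\subset P$, it suffices to implement any $0\le x\le\pi(S)$. Offer $S$, and close each product when its cumulative expected sales reach $x_j$. By regularity, every product closes by time one. A similar device appears in [20]. For fixed $m$, all these steps take polynomial time.

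Finally, let a chart cover $S$ and put $B=S\setminus T$. Since $w(B)\le1/2$, the indicator of $T\cup B$ lies in some $Z_b$. This block is kept because $w(B_b)\le1/2+1/m$. By (C3), (6) and (12),

$$\gamma_{bj}\ge\pi_j(S)-\varepsilon f(S)w_j,\qquad j\in S.$$

The point $x'_j=\min\{\pi_j(S),\gamma_{bj}\}$ lies in $Q$ and satisfies (4) for $x=\pi(S)$. Mixing these points, and using $0\in Q$ when $f(S)=0$, proves (4) on all of $P$.

If $r=1$, then $\pi_j(S)=w_jf(S)/w(S)\ge w_jf(S)$ for $j\in S$. Hence $x'\ge(1-\varepsilon)\pi(S)$. The sales constraints allow $x'$ to be lowered, so $(1-\varepsilon)P\subset Q$. ∎

### A.4 Proof of Theorem 2

We build one chart in each frame. Let

$$L=\kappa^{-1}\ln\frac{2}{\kappa\varepsilon},\qquad\rho=\tau\wedge L,\qquad\mu=\mathbb E\rho.$$

If $\mu=0$, nothing in the frame is ever sold and we discard it. Otherwise take

$$T=\emptyset,\qquad J=N',\qquad \widehat G(B)=\mathbb E\int_0^{\rho\wedge t_B}\theta_t\,dt,\qquad\Delta=\frac{\varepsilon\mu}{4(L+1/\kappa)}.$$

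Condition (C1) holds because $a_j\cdot\theta_t\ge0$ for $j\in B$ and $t<t_B$.

Suppose $S$ fits the frame. The tail bound and (7) give

$$\|\widehat G(S)-G(S)\|_\infty\le\mathbb E(\tau\wedge t_S-L)^+\le e^{-\kappa L}f(S)/\kappa=\varepsilon f(S)/2.$$

Splitting on whether $t_S$ is finite gives $\mu\le\mathbb E[\tau\wedge t_S]+Lf(S)\le(L+1/\kappa)f(S)$. Thus $2\Delta\le\varepsilon f(S)/2$, and (12) holds.

Now let $w(B)\le1$, $Z_t=\mathbf 1[t<t_B]$ and $X_B=y(B)\cdot Y$. The process $X_B$ vanishes before $t_B$ and jumps by one at $t_B$. Hence

$$Z_t=1-\int_{(0,t]}Z_{s-}\,dX_B(s).$$

By (8) and (9), integration against $X_B$ contracts $\|\cdot\|_*$ by a factor of at least two. Iterating the equation gives

$$\Big\|Z-\sum_{l=0}^d(-1)^l\big\langle y(B)^{\otimes l},I^l\big\rangle\Big\|_*\le2^{-d}\sqrt\mu.$$

By (11), the polynomial $F(y)=\sum_{l\le d}(-1)^l\Psi_l(y,\dots,y)$ satisfies

$$\|F(y(B))-\widehat G(B)\|_\infty\le e^{\lambda L}2^{-d}\mu.$$

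Take the least $d\ge1$ for which the right side is at most $\Delta/4$. By (10), Lemma 3 applies with $\Lambda=\sqrt r\,e^{\lambda L}\mu/\Delta$.

The ratio $\mu/\Delta$ depends only on $r$ and $\varepsilon$, so $m=(2r/\varepsilon)^{O(r^2)}$. Lemmas 1 and 4 complete the proof. ∎

### A.5 Proof of Theorem 3

Truncation at time $L$ cannot be read directly from the oracle. We replace it by keeping a set $T$ open, which ends the search at a positive rate. All constants below depend only on $r$ and $\varepsilon$, and we may assume they are rational.

**Step 1: the set $T$.** In a frame, group the products into at most $K_r$ classes so that the vectors $a_j/w_j$ within a class differ by at most $\kappa$ in $\ell_1$ norm. Let $\eta_1=\varepsilon\kappa^2/(4K_r)$. In each class, consider the products with $w_j\le\eta_1$. Select some of total weight in $[\eta_1,2\eta_1]$, or all of them if their total is below $\eta_1$. The selected set $R$ has $w(R)\le\varepsilon\kappa^2/2$.

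Put $\kappa'=\eta_1\kappa/2$. A positive constant $\eta_2\le\eta_1$ will be chosen last. Enumerate all $H\subset N'$ with $|H|\le1/\eta_2$ such that $T=H\cup R$ is $\kappa'$-spanning and $f(T)>0$. The spanning condition can be checked by $2k$ linear programs. For each such $H$, take

$$J=\{j\in N'\setminus T:w_j\le\eta_2\},\qquad\widehat G(B)=G(T\cup B),\qquad\Delta=\varepsilon f(T)/8.$$

Condition (C1) holds with equality. The vectors $a_j$, $j\in T$, span $\mathbb R^k$, so (6) determines $\widehat G(B)$ from one oracle call.

Suppose $S$ fits the frame and $f(S)>0$. Take $H=\{j\in S:w_j>\eta_2\}$. In each class $C$, either $w(R\cap C)\ge\eta_1$ or $S\cap C\subset T$. In both cases $w(T\cap C)\ge\eta_1w(S\cap C)$. For $\|\theta\|_\infty=1$, comparison with the smallest value of $|a_j\cdot\theta|/w_j$ in each class gives

$$\sum_{j\in T}|a_j\cdot\theta|\ge\eta_1\Big(\sum_{j\in S}|a_j\cdot\theta|-\kappa w(S)\Big)\ge\kappa'.$$

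Also $f(T)>0$, since otherwise (7) would force $\tau=0$ almost surely. So $H$ is enumerated, and $S\subset T\cup J$.

A product of $R$ is tried by time $\tau\wedge t_S$ with probability at most $w(R)f(S)/\kappa$. Since $T\cup S=S\cup R$, this fact and the tail bound give

$$\|\widehat G(S\setminus T)-G(S)\|_\infty\le w(R)f(S)/\kappa^2\le\varepsilon f(S)/2,\qquad f(T)\le f(S\cup R)\le2f(S).$$

Thus (12) holds. It remains to compute, for each enumerated $T$, a polynomial to which Lemma 3 applies.

**Step 2: a polynomial from the oracle.** Let $\sigma=\tau\wedge t_T$. By (7), $\mathbb E\sigma\le8\Delta/(\varepsilon\kappa')$. Fix $B\subset J$ with $w(B)\le1$.

Before $\sigma$, products of $B$ are tried at total rate at most one, and products of $T$ at rate at least $\kappa'$. A first try in $B$ occurs by $\sigma$ with probability at most $\mathbb E\sigma$. Each further try occurs by $\sigma$ with conditional probability at most $1/(1+\kappa')$. With the tail bound, this gives

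$$\mathbb E\int_0^\sigma\mathbf 1\big[|A_t\cap B|=i\big]\,dt\le\frac2{\kappa'}(1+\kappa')^{-i}\,\mathbb E\sigma,\qquad i\ge0.$$

Polynomials are dense in $L^1$ of a geometric distribution, by completeness of the Meixner polynomials. We can therefore fix a rational polynomial $\psi(i)=\sum_{l=0}^dc_l\binom il$ with

$$\sum_{i\ge0}(1+\kappa')^{-i}\,\big|\psi(i)-\mathbf 1[i=0]\big|\le\varepsilon\kappa'^2/128.$$

For $C\subset J$, write $\xi_C=\prod_{j\in C}\xi_j$ and

$$\varphi(C)=\mathbb E\int_0^\sigma\theta_t\,\xi_C(t)\,dt=\sum_{C'\subset C}(-1)^{|C'|}\widehat G(C').$$

The values with $|C|\le d$ require $n^{O(d)}$ oracle calls. Replacing $\mathbf 1[A_t\cap B=\emptyset]$ by $\psi(|A_t\cap B|)$ in the integral for $\widehat G(B)$ gives

$$\Big\|\widehat G(B)-\sum_{C\subset B,\ |C|\le d}c_{|C|}\varphi(C)\Big\|_\infty\le\Delta/8. \tag{13}$$

**Step 3: coefficients of bounded norm.** We claim that there is a constant $\Gamma$ with the following property. For every $\delta>0$, there are constants $\eta_2$ and $\Lambda_0$ such that tensors $\Phi_1,\dots,\Phi_d$ of norm at most $\Lambda_0\Delta$ satisfy

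$$\|\Phi_l(y_{j_1},\dots,y_{j_l})\|_\infty\le\Gamma\Delta\prod_iw_{j_i}\qquad(j_1,\dots,j_l\in J), \tag{14}$$

$$\Big\|\varphi(C)-\sum_{\text{orderings of }C}\Phi_l(y_{j_1},\dots,y_{j_l})\Big\|_\infty\le\delta\Delta\,l!\prod_{j\in C}w_j\qquad(C\subset J,\ |C|=l). \tag{15}$$

Fix a sequence $j_1,\dots,j_l$, with repetitions allowed. Let $V_0=1$ and $V_i(t)=\int_{(0,t]}V_{i-1}(s-)\,|dX_{j_i}(s)|$. The total variation of $X_j$ has compensator $|a_j\cdot\theta_s|\,ds\le w_j\,ds$. By the tail bound, the conditional mean of $\int_s^\sigma e^{\kappa't/2}dt$ at a stopping time $s\le\sigma$ is at most $(2/\kappa')e^{\kappa's/2}$. Exchanging the order of integration therefore gives

$$\mathbb E\int_0^\sigma e^{\kappa't/2}V_i(t)\,dt\le\frac{2w_{j_i}}{\kappa'}\,\mathbb E\int_0^\sigma e^{\kappa't/2}V_{i-1}(t)\,dt.$$

The identity $e^{\kappa't/2}=1+(\kappa'/2)\int_0^te^{\kappa'(t-s)/2}ds$ and the tail bound likewise give $\mathbb E\int_0^\sigma e^{\kappa't/2}dt\le2\mathbb E\sigma$. Hence, for $l\le d$,

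$$\mathbb E\int_0^\sigma e^{\kappa't/2}V_l(t)\,dt\le\Gamma\Delta\prod_iw_{j_i},\qquad\Gamma=\frac{16}{\varepsilon\kappa'}\Big(\frac2{\kappa'}\Big)^d. \tag{16}$$

Take $\Phi_l=\Psi_l$ from Lemma 2, with $\rho=\sigma\wedge L$. Then (14) follows from (16), and the norm bound follows from (10).

For (15), distinct processes $X_j$ have no common jumps. Integration by parts shows that their iterated integrals, summed over the orderings of $C$, equal $\prod_{j\in C}X_j$. For $t\le L$,

$$\Big|\prod_{j\in C}X_j(t)-\xi_C(t)\Big|\le\big((1+\eta_2L)^d-1\big)\,\xi_C(t).$$

Moreover, $\xi_C$ is at most the sum of $V_l$ over the orderings of $C$. Using (16) both before and after time $L$, the left side of (15) is at most

$$\big((1+\eta_2L)^d-1+e^{-\kappa'L/2}\big)\,\Gamma\Delta\,l!\prod_{j\in C}w_j.$$

Choosing $L$ large and then $\eta_2$ small proves the claim. None of $\kappa'$, $d$, $c_l$, $\Gamma$ and $L$ depends on $\eta_2$.

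**Step 4: computation.** Conditions (14) and (15) are $n^{O(d)}$ linear inequalities with known rational data. Minimize $\sum_l\|\Phi_l\|^2$ subject to them. This convex quadratic program can be solved in polynomial time [21], and its value is at most $d\Lambda_0^2\Delta^2$. With the minimizer, set

$$F(y)=c_0\varphi(\emptyset)+\sum_{l=1}^dc_l\Phi_l(y,\dots,y).$$

Expand $F(y(B))$ over sequences of products in $B$. Apply (15) to sequences without repetitions and (14) to the others. For each $l$, the sum of $\prod_iw_{j_i}$ is at most one over the former and at most $d^2\eta_2$ over the latter. Thus $F(y(B))$ differs from the sum in (13) by at most

$$(\delta+d^2\eta_2\Gamma)\,\Delta\sum_l|c_l|.$$

Choose $\delta$, and then $\eta_2$, so that this is at most $\Delta/8$. Lemma 3 now completes each chart with a constant $m$. There are polynomially many charts, so Lemma 4 proves the theorem. ∎

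### A.6 Proof of Theorem 4

**(a)** The encoding follows Fiorini et al. [16]. We use two results of Braun et al. [7].

- If $Q$ has a formulation with $s$ inequalities, any matrix of slacks of valid inequalities at points of $Q$ has nonnegative rank at most $s+1$.
- A nonnegative matrix indexed by $a,b\in\{0,1\}^k$, equal to $2$ when $a\cdot b=0$ and to $1$ when $a\cdot b=1$, has nonnegative rank $2^{\Omega(k)}$.

Take $k\ge2$. The products are $*$, the indices $1\le i\le k$, and the pairs $ij$ with $i<j$. Thus $n=1+k+\binom k2$. Let $\mathcal F$ consist of $\{*\}$ and the triples $\{i,j,ij\}$. The customer tries products in uniformly random order and leaves early exactly when the tried set belongs to $\mathcal F$.

This is a VAM of rank one, with $\pi_j(S)=f(S)/|S|$ for $j\in S$. If $S$ meets every member of $\mathcal F$, then $f(S)=1$. Otherwise $f(S)\le1-n^{-3}$.

For $a\in\{0,1\}^k$, define

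$$\omega_*=1-\sum_ia_i,\qquad\omega_i=a_i,\qquad\omega_{ij}=2a_ia_j,\qquad p^a=\mathbf 1-n^{-4}\omega.$$

All these fares lie in $[0,1+n^{-3}]$. Suppose $S$ meets every member of $\mathcal F$, and let $b_i=\mathbf 1[i\notin S]$. Then

$$\omega(S)\ge1-a\cdot b+2\sum_{i<j}a_ia_jb_ib_j=(1-a\cdot b)^2.$$

Equality holds for $S_b=\{*\}\cup\{i:b_i=0\}\cup\{ij:b_i=b_j=1\}$. A set that misses some member of $\mathcal F$ earns at most $(1-n^{-3})(1+n^{-3})$. So $p^a\cdot x\le1$ is valid on $P$, with slack $n^{-4}(1-a\cdot b)^2/|S_b|$ at $\pi(S_b)$.

Choose $x^b\in Q$ satisfying (4) for $\pi(S_b)$, and let $\ell^b=\pi(S_b)-x^b$. To the slack matrix $1-p^a\cdot x^b$, add

$$2\varepsilon-p^a\cdot\ell^b=\sum_j(2-p^a_j)\ell^b_j+2\Big(\varepsilon-\sum_j\ell^b_j\Big),$$

which has nonnegative rank at most $n+1$. Multiplying column $b$ by $n^4|S_b|$ then gives $(1-a\cdot b)^2+2\varepsilon n^4|S_b|$. The last term is at most one. Adding a nonnegative matrix of rank at most one yields $(1-a\cdot b)^2+1$. Therefore $s+n+3\ge2^{\Omega(k)}$.

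**(b)** We use a counting argument in the manner of Rothvoß [25]. Take a set $H$ of $k$ products and $100k$ other products. Among the latter, choose a family $\mathcal C$ of $2^{\Omega(k)}$ sets of size $k$ with pairwise intersections at most $k/10$. Such a family exists by random selection and Hoeffding's inequality. For each $\mathcal T\subset\mathcal C$, define a model by $v_j=1$ and

$$g(S)=\max\Big\{\frac1{k+|S|},\ \max_{T\in\mathcal T}\frac{0.9}{|S\cup T|}\Big\}.$$

Here $g$ is nonincreasing, while $|S|g(S)$ is nondecreasing and at most one. So the model is regular.

For $T\in\mathcal C$, let $p^T$ equal $2$ on $H$, $1$ on $T$, and $0$ elsewhere. If $T\in\mathcal T$, offering $H\cup T$ earns at least $1.35$, so a $0.1$-accurate formulation attains at least $1.15$.

If $T\notin\mathcal T$, regularity lets us restrict attention to $S\subset H\cup T$. For such $S$ and every $T'\in\mathcal T$, we have $|S\cup T'|\ge|S|+0.9k$. Hence $g(S)=1/(k+|S|)$ and the revenue is at most one. Thus $T\in\mathcal T$ exactly when the formulation remains feasible after adding $p^T\cdot x\ge1.1$.

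Suppose all these models have formulations of size $s$. Each is specified by $O(s^2)$ real coefficients. By Farkas' lemma and Cramer's rule, each feasibility test is decided by the signs of $2^{O(s)}$ minors, which are polynomials of degree $O(s)$ in those coefficients. A family of $M$ polynomials of degree at most $d$ in $t$ variables has at most $(O(dM))^t$ sign patterns [24]. It follows that

$$2^{|\mathcal C|}\le\big(|\mathcal C|\,2^{O(s)}\big)^{O(s^2)},$$

which gives $s=2^{\Omega(k)}$. ∎

### A.7 Proof of Theorem 5

**(a)** Apply Theorem 3 with accuracy $\varepsilon/K$ and maximize $p\cdot x$. Convert the solution into offer sets and return the best one. Corollary 1 gives the guarantee.

**(b)** Under the hypothesis, Manurangsi [23] proves the following for every $\delta>0$. Given a bipartite graph with $t$ vertices on each side, it is NP-hard to distinguish between two cases: the graph has a complete bipartite subgraph with $(1/2-\delta)t$ vertices on each side, or it has none with $\delta t$ on each side.

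The products are the left vertices and one more product $*$. For a right vertex $i$, let $B_i$ be the set of left vertices not adjacent to it. The customer orders the left vertices uniformly at random, and then behaves in one of two ways.

- With probability $1-\delta$, she tries the first $k$ and leaves.
- With probability $\delta$, she picks $i$ uniformly and tries the first $|B_i|$. If these form exactly $B_i$, she tries $*$ with probability $2^{-t}\binom t{|B_i|}$. She then leaves.

All offered left vertices have equal demand, so this RUM has rank at most two. Its probabilities are computable in polynomial time.

Give each left vertex fare $1$, and give $*$ fare $2^t/\delta$. Offering $*$ never hurts. Its revenue equals the fraction of right vertices adjacent to all offered left vertices. If a fraction $s$ of the left vertices is offered, their revenue lies between $(1-\delta)(1-(1-s)^k)$ and $ks+\delta$.

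In the first case the optimum is at least

$$(1-\delta)\big(1-(1/2+\delta)^k\big)+1/2-\delta.$$

In the second it is at most $1+(k+1)\delta$. Taking $k$ large and then $\delta$ small brings these values arbitrarily close to $3/2$ and $1$.

**(c)** Take a cubic graph on $t$ vertices. Each vertex is a product with fare $1$, and there is one more product $*$ with fare $2$. Use equally likely preference lists: $(i,j)$ for each edge and $(i,*)$ for each vertex.

We may assume $*$ is offered. The revenue multiplied by $5t/2$ then equals $7t/2$, minus the number of offered vertices, minus the number of uncovered edges. Its maximum is $7t/2$ minus the size of a minimum vertex cover, and that size is at least $t/2$. An approximation scheme would therefore give one for vertex cover in cubic graphs, which is APX-hard [1]. ∎
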